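# A short proof of NP-hardness for the discrete $(r|p)$-centroid problem with two follower's strategies

Claude

*Autonomous unpublished manuscript*

**Abstract** In the discrete $(r|p)$-centroid problem, a leader chooses $p$ sites and a follower answers with $r$ sites. Customers go to a nearest facility, and ties favor the leader. Alekseeva, Kochetov, and Plyasunov showed that maximizing the leader's market share is NP-hard even when the follower is restricted to two given strategies. We give a shorter proof. Sites are the literals of a Boolean formula, customers are its clauses, and the follower opens either all positive or all negative literals. The proof yields NP-hardness in the strong sense, with $p=r$, unit weights, and distances 1 and 2. A variant covers the case where customers and sites are the same points of a metric space.

**Keywords** Competitive facility location · Leader–follower problem · Voronoi game · Strong NP-hardness · Satisfiability

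## 1 Introduction

We consider two firms, a leader and a follower, that enter a market one after the other. The market consists of finitely many weighted customers and finitely many sites. The leader selects $p$ sites, and then the follower selects $r$ sites. A customer goes to the follower only if the follower has a strictly closer facility. In the discrete $(r|p)$-centroid problem, the leader wants to keep the largest possible weight against the follower's best reply.

Models of this kind go back to Hotelling [9], and the centroid problem is due to Hakimi [8]. It is $\Sigma_2^P$-hard in general [10] and under Euclidean distances [4]. Paths and trees are treated in [12]. Roboredo and Pessoa [11] wrote the problem as an integer program with one constraint for each follower's strategy. The exact method of Alekseeva, Kochetov, and Plyasunov [1] works with a growing subfamily of these constraints. Their Theorem 1 states that the program is already NP-hard for a subfamily of two strategies.

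The proof in [1], the only one we know, is a reduction from the Partition problem. Each number is represented by a triple of weighted customers, one of which receives the largest input weight. To verify the reduction, one has to rule out placements that leave some triples empty and put several facilities in others, and then compare the two resulting market shares. Since Partition has a pseudo-polynomial algorithm [7], this gives NP-hardness in the ordinary sense.

In this paper we ask only whether the leader can keep *every* customer. This is a covering question, so no weights are needed, no placements have to be rearranged, and no market shares have to be balanced. The only outside result we use is Cook's theorem [3]. The conclusion is also stronger, since we obtain NP-hardness in the strong sense.

The ingredients are standard. Taking literals as elements, clauses as sets, and one extra pair for each variable is the folklore reduction from Satisfiability to Hitting Set. Encoding incidence by distances 1 and 2 is common in location theory. For related Voronoi games, see the reduction from Dominating Set to the second player's problem in [2] and the reduction from Boolean formulas in [5]. The additional difficulty here is that the leader wins ties and can copy a known strategy. Our contribution is a choice of two strategies that together force the leader to cover all clauses.

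Section 2 fixes the notation. Section 3 recalls the integer program and proves the theorem. Section 4, which is not needed for that proof, treats coinciding sets of customers and sites. Section 5 concludes.

## 2 Problem formulation

Let $I$ be the set of sites and $J$ the set of customers. Customer $j$ has weight $w_j>0$ and lies at distance $d_{ij}\ge 0$ from site $i$. For a nonempty set $X\subseteq I$, put $d(j,X)=\min_{i\in X}d_{ij}$. The integers $p$ and $r$, with $1\le p,r\le |I|$, are part of the input.

A leader's solution is a set $X$ of $p$ sites, and a follower's strategy is a set $Y$ of $r$ sites. The leader *keeps* customer $j$ against $Y$ if $d(j,X)\le d(j,Y)$ and *loses* this customer otherwise. As in the program of [1, 11], the sets $X$ and $Y$ may intersect. A follower's facility at a site of $X$ captures nobody.

For a nonempty family $F$ of strategies, the share that the leader can guarantee is

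$$
W(F)=\max_{|X|=p}\ \min_{Y\in F}\ \sum_{j:\ d(j,X)\le d(j,Y)} w_j. \tag{1}
$$

The centroid problem corresponds to the family of all strategies.

## 3 The single-level reformulation and its complexity

Let $x_i$ indicate that the leader opens site $i$, and let $z_{ij}$ indicate that customer $j$ is assigned to this site. Put $I_j(Y)=\{i\in I\mid d_{ij}\le d(j,Y)\}$. The program of Roboredo and Pessoa, numbered (9)–(14) in [1], reads as follows for a family $F$:

$$\max_{W,\,x,\,z}\ W \tag{2}$$

subject to

$$\sum_{i\in I}x_i=p, \tag{3}$$

$$0\le z_{ij}\le x_i,\quad i\in I,\ j\in J, \tag{4}$$

$$\sum_{i\in I}z_{ij}=1,\quad j\in J, \tag{5}$$

$$W\le\sum_{j\in J}\ \sum_{i\in I_j(Y)}w_jz_{ij},\quad Y\in F, \tag{6}$$

$$W\ge0,\quad x_i,z_{ij}\in\{0,1\},\quad i\in I,\ j\in J. \tag{7}$$

Its optimal value is $W(F)$. Indeed, fix the set $X$ of open sites. Customer $j$ contributes at most $w_j$ to the right-hand side of (6), and contributes nothing if lost against $Y$. Assigning every customer to a nearest site of $X$ attains these bounds for all $Y$ at once.

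We use the NP-hardness of the *Satisfiability problem* [3]. Its input is a family of clauses, that is, nonempty sets of literals $u_t,\bar u_t$ over variables $u_1,\dots,u_k$. The question is whether some truth assignment makes a literal true in every clause. We identify an assignment with its set of true literals.

**Theorem 1** *Problem (2)–(7) with $|F|=2$ is NP-hard in the strong sense. It is NP-hard to decide whether the leader can keep the whole market, even if $p=r$, all weights equal 1, and all distances equal 1 or 2.*

*Proof* Take an instance of Satisfiability with $k\ge1$ variables and add the $k$ clauses $\{u_t,\bar u_t\}$, which every assignment satisfies. Let $I$ be the set of $2k$ literals and $J$ the set of all clauses. Put $p=r=k$, $w_j=1$, and

$$
d_{ij}=\begin{cases}1&\text{if literal } i \text{ belongs to clause } j,\\ 2&\text{otherwise.}\end{cases}
$$

Let $F$ consist of the two strategies

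$$
Y^1=\{u_1,\dots,u_k\},\qquad Y^2=\{\bar u_1,\dots,\bar u_k\}.
$$

The construction takes polynomial time.

Every clause is at distance 1 from $Y^1$ or from $Y^2$, and no distance is smaller. So the leader keeps a clause against both strategies if and only if $X$ contains one of its literals. Hence $W(F)=|J|$ if and only if some set of $k$ literals meets every clause.

A set of $k$ literals meets the $k$ disjoint added clauses exactly when it is a truth assignment. It then meets the original clauses exactly when it satisfies them. Thus $W(F)=|J|$ if and only if the instance is satisfiable. □

For $p\ge r$, two is the least number of strategies for which hardness can hold unless P = NP. As noted in [1], a leader facing a single strategy can occupy all its sites and keep every customer.

The distances in the proof are metric. Give distance 2 to all remaining pairs of distinct points of $I\cup J$. Then all nonzero distances equal 1 or 2, so the triangle inequality holds.

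## 4 Customers and sites at the same points

The theorem of [1] places no restriction on $I$ and $J$, so Theorem 1 contains it. The instances constructed in [1] also have $I=J$, $p=r$, and distances in $\{0,1,2\}$. We show that the same two strategies give hardness with these features too. The leader now necessarily loses some customers located at the follower's sites, and we count them.

**Theorem 2** *Problem (2)–(7) with $|F|=2$ is NP-hard in the strong sense even if $I=J$, $p=r$, all weights equal 1, and $(d_{ij})$ is a metric with values in $\{0,1,2\}$.*

*Proof* Take an instance of Satisfiability with $s\ge1$ variables and add $s$ variables that occur in no clause. If the instance is satisfiable, the new variables can be set so that exactly $s$ of the $2s$ variables are true.

Let $I=J$ consist of the $4s$ literals and the clauses. Each literal is at distance 1 from its negation and from the clauses containing it. All other pairs of distinct points are at distance 2. Put $p=r=2s$ and $w_j=1$. Let $F=\{Y^1,Y^2\}$, where $Y^1$ and $Y^2$ are again the sets of positive and negative literals. This construction also takes polynomial time. We claim that $W(F)\ge |J|-s$ if and only if the instance is satisfiable.

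Let $X$ be a satisfying assignment with exactly $s$ true variables. Every customer is within distance 1 of $X$. So, for $f=1,2$, the leader loses only the $s$ customers of $Y^f\setminus X$ against $Y^f$.

Conversely, suppose that a set $X$ of $2s$ sites loses at most $s$ customers against each strategy. At least $2s$ literals lie outside $X$, and each is lost against the strategy containing it. This accounts for all the allowed losses. Therefore $X$ consists of literals, and no customer is lost against a strategy that does not contain it.

Every customer is at distance 1 from some strategy that does not contain it, and hence is within distance 1 of $X$. So $X$ meets every pair $\{u_t,\bar u_t\}$ and every clause. Since $|X|=2s$, it is a satisfying assignment. □

## 5 Conclusions

We have given a short proof that the leader's problem against two given strategies is NP-hard. The hardness holds in the strong sense with $p=r$ and unit weights, also when customers and sites coincide. Unless P = NP, the two-strategy problem therefore has no pseudo-polynomial algorithm, a possibility that the reduction from Partition left open.

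Our distance matrices are not required to be Euclidean. A natural next step is the two-strategy problem for points in the plane, as in the Euclidean benchmarks of [1]. The geometric constructions of [4–6] may be useful there.
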